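# Depot Numbering and Branch-and-Cut Size in Compact Formulations for Multi-depot Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Node current formulations of multi-depot routing problems use the numbers of the depots as coefficients, although the depots can be numbered in any order. This paper asks whether the order affects the size of the smallest branch-and-cut proof of optimality, when arbitrary split disjunctions and split cuts are allowed. We give instances with $n$ nodes, asymmetric costs and one vehicle per depot on which one numbering admits a proof of size $O(n)$, while almost all numberings require size $2^{n^{1/9-o(1)}}$. On a second family, every numbering requires size $2^{n^{1/3-o(1)}}$, although the arc-depot assignment formulation has no integrality gap there. Conversely, every proof for a node current formulation carries over to the arc current, client-depot assignment and arc-depot assignment formulations with $O(n^2)$ additional leaves.

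**Keywords:** vehicle routing; multi-depot; path elimination; branch-and-cut; lower bounds.

## 1 Introduction

In a multi-depot routing problem (MDRP), every vehicle must finish at the depot where it started. The constraints that enforce this are called path elimination constraints. Burger et al. (2018) model them with *node currents*, which copy the number of a depot from client to client along its route. Bektaş et al. (2020) strengthen this model and compare it with models based on arc currents, client-depot assignments and arc-depot assignments (see also Aguayo et al. 2022 for arc labels). The strengthened node current model is generally the fastest in their experiments, and they observe that the cuts of the solver remove much of the difference between the linear programming (LP) bounds.

Currents turn the names of the depots into coefficients, so an instance has one node current formulation for each numbering of its depots. We ask whether this choice matters once the solver may branch and cut in the best possible way, and whether a good choice can always make up for the weaker relaxation. The question differs from the familiar variability of solvers under permutations of rows and columns (Lodi & Tramontani 2013), which leave the smallest proof of optimality unchanged. It also differs from the sensitivity of a fixed branching rule (Cheng & Basu 2026).

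Branch-and-bound with general disjunctions was studied as a proof system by Beame et al. (2018). Dadush & Tiwari (2020) and Dey et al. (2023) give exponential lower bounds for it, the latter including the traveling salesman problem with exponentially many constraints. For compact systems encoding the conflict between a clique and a colouring, lower bounds are due to Pudlák (1997) for cutting planes, Dash (2010) for split cuts, and Gläser & Pfetsch (2024) for general branching. Bodur et al. (2017) show that additional variables can strengthen split cuts. We know of no earlier comparison of path elimination constraints, or of depot numberings, by proof size.

We allow any split disjunction and any split cut, with unrestricted coefficients. With $n$ denoting the number of nodes, our contributions are as follows. The instances in (i), (ii) and (iv) have asymmetric costs, and (i)–(iii) concern one vehicle per depot.

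(i) On one family of instances, the node current formulations have proofs of size $O(n)$ under a suitable numbering, but need size $2^{n^{1/9-o(1)}}$ under almost all numberings.

(ii) On another family they need size $2^{n^{1/3-o(1)}}$ under every numbering, while both assignment formulations have proofs of polynomial size. A variant separates them from the arc current formulation.

(iii) On no instance does any of these three competitors need more than $O(n^2)$ leaves beyond what the node current formulations need.

(iv) With four depots and many vehicles per depot, the client-depot assignment formulations can also need size $2^{n^{1/3-o(1)}}$ where the arc-depot assignment bound is exact.

The lower bounds use the interpolation method of Pudlák (1997) and Gläser & Pfetsch (2024), together with the sunflower lemma for matchings of Cavalar et al. (2025). The use of matchings against cutting planes goes back to Impagliazzo et al. (1994). The new ingredient is a routing construction in which repeated differences between depot numbers split every current into two independent summands.

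Section 2 gives the definitions, Section 3 the instances and Section 4 the general lower bound. The comparisons are in Section 5 and the case of several vehicles per depot is in Section 6. Section 7 concludes.

## 2 Formulations and certificates

### 2.1 Formulations

We use the models and names of Bektaş et al. (2020). The set $V$ of $n$ nodes consists of depots $D$ and clients $C$, and all arcs are present except loops and arcs between depots. A *numbering* identifies $D$ with $\{1,\dots,|D|\}$. Every formulation minimizes $c\cdot x$ over binary $x,y$ subject to

$$\sum_{j\in C}x_{dj}=\sum_{j\in C}x_{jd}=y_d\quad\forall d\in D,\qquad \sum_{j\in V}x_{ij}=\sum_{j\in V}x_{ji}=1\quad\forall i\in C. \tag{1}$$

In the fixed variant (F-MDRP) we require $y=1$ and put $Q=|C|-|D|+1$. In the location variant (L-MDRP) we put $Q=|C|$. Subtours are eliminated by the single commodity flow system SCF (Gavish & Graves 1978),

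$$\sum_{j\in V}f_{ji}-\sum_{j\in C}f_{ij}=1,\qquad x_{di}\le f_{di}\le Qx_{di},\qquad x_{ij}\le f_{ij}\le (Q-1)x_{ij},$$

or by the DL inequalities (Desrochers & Laporte 1991),

$$u_i-u_j+Qx_{ij}+(Q-2)x_{ji}\le Q-1 .$$

Free indices $i,j$ range over distinct clients and $d$ over depots. All our results hold for both variants and for both subtour systems, so we name a formulation by its path elimination constraints.

The node current formulation NODE uses

$$1+(d-1)\xi\le k_i\le |D|-(|D|-d)\xi\qquad\forall \xi\in\{x_{di},x_{id}\}, \tag{2}$$

$$|k_i-k_j|\le(|D|-1)(1-x_{ij}). \tag{3}$$

The stronger NODE-DL replaces (3) with

$$k_i-k_j\le(|D|-1)(1-x_{ij}-x_{ji}). \tag{4}$$

The arc current formulation ARC uses a flow $g$ that is conserved at every client, satisfies $x\le g\le|D|x$, and equals $d\,x$ on the arcs incident with depot $d$.

The client-depot assignment formulation CDA uses

$$x_{di}\le v^i_d,\qquad x_{id}\le v^i_d,\qquad \sum_{d\in D}v^i_d=1,\qquad v^i_d+x_{ij}\le v^j_d+1. \tag{5}$$

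The arc-depot assignment formulation 3I uses flows $z^d\ge0$ with $\sum_d z^d\le x$. Each $z^d$ is conserved at every client, equals $x$ on the arcs incident with $d$, and vanishes on the arcs incident with other depots.

### 2.2 Branch-and-cut certificates

Consider an instance with integer costs and optimal value $\mathrm{OPT}$, and let $w$ be the vector of all variables of a formulation. A *certificate* is a finite binary tree in which each inner node is one of the following:

- a *split*, whose children impose $\pi\cdot w\le\pi_0$ and $\pi\cdot w\ge\pi_0+1$, with $\pi,\pi_0$ integral;
- a *test*, whose children impose $\Lambda(w)\le0$ and $\Lambda(w)>0$, with $\Lambda$ any real affine function.

At each leaf, the LP relaxation, the inequality $c\cdot x\le \mathrm{OPT}-1$ and the inequalities imposed along the path from the root must have no common real solution. The *size* is the number of leaves. Splits may involve the continuous variables. This is sound because every feasible set of routes has a representation in which all variables are integers.

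Tests account for cuts. Suppose that $\Lambda\le0$ is implied at every leaf of some tree with $b$ leaves. We can test $\Lambda$, attach that tree below $\Lambda>0$, and continue below $\Lambda\le0$. We call this *deriving* the inequality with $b$ leaves.

A split cut, such as a Gomory, mixed-integer rounding or lift-and-project cut, is derived with two leaves. A run of branch-and-cut with $s_1$ nodes and $s_2$ split cuts therefore gives a certificate of size at most $s_1+2s_2$. Certificates do not model symmetry or dominance reductions, or the introduction of new variables.

### 2.3 Local inequalities

A *labelled routing* is a set of routes whose arcs satisfy (1) for an admissible $y$, together with an arbitrary label in $D$ for each client. Each route leads from a depot through one or more clients to a depot, possibly a different one. A route is *sound* if its two ends and the labels of all its clients are the same depot.

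A labelled routing defines an integer point. The value $u_i$ is the position of $i$ on its route, and $f_{ij}$ is $x_{ij}$ times the number of clients from $j$ to the end of its route. The value $k_i$ is the label of $i$, and $v^i$ is the corresponding unit vector.

An inequality is *local* if there is a node such that the inequality holds for every labelled routing in which the routes through that node are sound. Equations count as pairs of inequalities.

Constraints (1), the bounds, SCF and DL hold for all labelled routings. Constraints (2)–(5) hold whenever the route through $i$ is sound. Hence all of them are local. So are the multi-cut inequalities for a single depot of Bektaş et al. (2017),

$$\sum_{j\in C\setminus S}x_{dj}+\sum_{i\in S}\sum_{j\in C\setminus S}x_{ij}+\sum_{i\in S}x_{id}\ge y_d\qquad\forall d\in D,\ \forall S\subseteq C,$$

which hold whenever the route leaving $d$, if any, returns to $d$.

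## 3 A family of instances

### 3.1 Construction

Fix integers $m\ge5$, $P\ge m$, $N\ge4P$ and $q\in\{1,m\}$. Let $R_0$ and $R_1$ be disjoint sets of $m$ *rows* each, let $R=R_0\cup R_1$, and let $K_{m,m}$ be the complete bipartite graph between them. If $q=1$, let $H_1$ be its edge set. If $q=m$, partition its edges into perfect matchings $H_1,\dots,H_m$.

The instance $I(m,P,N,q)$ has $N$ depots. They include four disjoint classes $D_{\sigma\tau}$ of size $P$, where $\sigma,\tau\in\{0,1\}$. The other depots are *idle*. We write $B=D_{01}$.

There is a client $p_d$ for each depot $d$. There are also clients $a^0_{r\tau},\dots,a^q_{r\tau}$ and $e_{r\tau}$ for each row $r$ and each *lane* $\tau\in\{0,1\}$. Thus $n=2N+4m(q+2)$. The following arcs are *regular*:

1. $(d,p_d)$ and $(p_d,d)$, for every depot $d$;
2. $(p_d,a^0_{r\tau})$, for every non-idle $d$ and all $r,\tau$;
3. $(a^{h-1}_{r\tau},a^h_{r'\tau})$, whenever $r=r'$ or $rr'\in H_h$;
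4. $(a^q_{r\tau},e_{r\tau'})$, for all $r,\tau,\tau'$;
5. $(e_{r\tau},d)$, for $r\in R_{1-\sigma}$ and $d\in D_{\sigma\tau}$.

The arcs $(p_d,a^0_{r0})$ with $d\in B$ cost 1, and $X_1$ denotes the sum of $x$ over them. The arcs $(a^q_{r0},e_{r0})$ with $r\in R_1$ cost 1, and $X_2$ denotes the sum of $x$ over them. All other regular arcs cost 0. The irregular arcs cost $m$, and $X_3$ denotes the sum of $x$ over them. Hence

$$c\cdot x=X_1+X_2+mX_3 .$$

In a feasible solution that uses only regular arcs, $X_1$ counts the vehicles of $B$ that enter lane 0, and $m-X_2$ counts those that leave it. Proving optimality amounts to comparing these two numbers.

For the F-MDRP, adding $m$ to every arc cost enforces the triangle inequality and only shifts the objective by a constant.

### 3.2 Routings indexed by matchings and colourings

Choose distinct depots $d_{r\tau}\in D_{\sigma\tau}$ for all $r\in R_\sigma$ and all $\sigma,\tau$. Let $\mu$ be a perfect matching of $K_{m,m}$, with $\mu(r)$ the partner of $r$. Let $t\in\{0,1\}^R$ be a colouring, with $t(R_\sigma)$ its number of ones in $R_\sigma$. Put $\rho_h(r)=\mu(r)$ if the edge $r\mu(r)$ lies in $H_1\cup\dots\cup H_h$, and $\rho_h(r)=r$ otherwise. Each $\rho_h$ is an involution, $\rho_0$ is the identity, and $\rho_q=\mu$.

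For each row $r$ and lane $\tau$, writing $r'=\mu(r)$ and $\oplus$ for addition modulo 2, take the route

$$d_{r,\tau\oplus t_r}\to p_{d_{r,\tau\oplus t_r}}\to a^0_{\rho_0(r),\tau}\to\dots\to a^q_{\rho_q(r),\tau}\to e_{r',\tau\oplus t_{r'}}\to d_{r,\tau\oplus t_{r'}}. \tag{6}$$

Every other depot $d$ has the route $d\to p_d\to d$. Assign the labels

$$p_d\mapsto d,\qquad a^h_{r\tau}\mapsto d_{\rho_h(r),\tau\oplus t_r},\qquad e_{r\tau}\mapsto d_{\mu(r),\tau}. \tag{7}$$

Every node has one incoming and one outgoing arc, so this is a labelled routing. Let $w(\mu,t)$ be its point in the variables of NODE. Its cost is

$$m+t(R_0)-t(R_1). \tag{8}$$

We call a numbering *aligned* if the depots $d_{r\tau}$ can be chosen so that

$$d_{r1}-d_{r0}=\Delta_\sigma\qquad\forall r\in R_\sigma,\ \forall\sigma\in\{0,1\},$$

for some integers $\Delta_0,\Delta_1$. When $q=m$ we also require $\Delta_0=\Delta_1$. For an aligned numbering we always make such a choice.

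**Lemma 1.** *(a) For every node there is a row $r$, independent of $\mu$ and $t$, such that the routes through the node are sound whenever $t_r=t_{\mu(r)}$.*

*(b) If the numbering is aligned, then $w(\mu,t)=w'(\mu)+w''(t)$ for suitable maps $w'$ and $w''$.*

*Proof.* (a) If $t_r=t_{\mu(r)}$, then (7) shows that the four routes (6) starting in rows $r$ and $\mu(r)$ are sound. They include all routes through $d_{r\tau}$, $p_{d_{r\tau}}$, $a^h_{r\tau}$ and $e_{r\tau}$. The routes through the remaining nodes are always sound.

(b) We check each coordinate. The arcs of type 1 that are used are always the same. Those of types 2 and 4 depend only on $t$, and those of types 3 and 5 only on $\mu$. The vectors $y$ and $u$ are constant, and each $f_{ij}$ is a constant multiple of $x_{ij}$. The currents of $p_d$ and $e_{r\tau}$ do not depend on $t$. Finally, the current of $a^h_{r\tau}$ is

$$d_{\rho_h(r),0}+\Delta_\sigma\,(\tau\oplus t_r),\qquad\text{where }\rho_h(r)\in R_\sigma .$$

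The first term depends only on $\mu$. The second depends only on $t$, because $\sigma$ is independent of $\mu$ when $q=1$, and $\Delta_0=\Delta_1$ when $q=m$. □

### 3.3 The bounds given by arc variables

We call a numbering *separated* if $B$ receives the $P$ highest numbers and the other three classes receive the $3P$ lowest.

**Lemma 2.** *The optimal value of $I(m,P,N,q)$ is $m$, and so is the LP bound of 3I. If $N\ge16mP$ and the numbering is separated, the LP bound of ARC exceeds $m-1$.*

*Proof.* Let $x\ge0$ satisfy (1). Let $\varphi$ be a flow with $0\le\varphi\le x$ that is conserved at every client and equals $\lambda_dx$ on the arcs incident with each depot $d$, where $0\le\lambda_d\le1$. Suppose that $\lambda_d\ge1-\delta$ on $B$ and $\lambda_d\le\delta$ on the other three classes. We claim that

$$c\cdot x\ge m-5m\delta. \tag{9}$$

The flow $\varphi-\lambda_dx$ is conserved at $p_d$, vanishes on $(d,p_d)$ and $(p_d,d)$, and is at most $x$ in absolute value. The arcs of type 2 carry at most $4m$ units of $x$, and each irregular arc has two ends. Therefore the arcs of type 2 with $d\notin B$ carry at most $4m\delta+2X_3$ units of $\varphi$. Consequently, at most $X_1+4m\delta+3X_3$ units of $\varphi$ enter the set $S$ of all clients $a^h_{r0}$.

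Let $Y$ be the set of arcs $(a^q_{r0},e_{r1})$ with $r\in R_1$. By (1), $x(Y)\ge m-X_2-X_3$. All regular arcs leaving the heads of these arcs end in $B$, so conservation of $x-\varphi$ gives $(x-\varphi)(Y)\le m\delta+X_3$. As the arcs of $Y$ leave $S$,

$$m-X_2-2X_3-m\delta\le\varphi(Y)\le X_1+4m\delta+3X_3 .$$

This gives (9), since $m\ge5$.

For 3I, take $\varphi=\sum_{d\in B}z^d$ and $\delta=0$. Its LP bound is thus at least $m$. The routes of Section 3.2 with $t=0$ are all sound and have total cost $m$, which proves the first statement.

For ARC, take $\varphi=(g-x)/(N-1)$, so that $\lambda_d=(d-1)/(N-1)$. We may then take $\delta=3P/N$, and $5m\delta\le15/16$. □

## 4 A lower bound on the size of certificates

We turn a certificate into a circuit that recognizes perfect matchings, and then show that such a circuit is large.

A *monotone circuit* is a sequence of functions of the inputs, called gates, each with values in a totally ordered set. Each gate $F$ has two predecessors $F',F''$, possibly equal, among the inputs and the earlier gates. For all input vectors $\gamma,\bar\gamma$ we require

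$$F'(\gamma)\le F'(\bar\gamma)\ \text{ and }\ F''(\gamma)\le F''(\bar\gamma)\quad\Longrightarrow\quad F(\gamma)\le F(\bar\gamma). \tag{10}$$

The last gate is the output and takes values in $\{0,1\}$. On Boolean inputs these are the monotone real circuits of Pudlák (1997). We write $|\Phi|$ for the number of gates of a circuit $\Phi$.

### 4.1 From certificates to circuits

Let $\mathcal M$ and $\mathcal T$ be finite nonempty sets, and let $w(\mu,t)=w'(\mu)+w''(t)\in\mathbb Z^\nu$ for $\mu\in\mathcal M$ and $t\in\mathcal T$. On these points, any affine function $\Lambda_j$ can be written as $\alpha_j(\mu)-\beta_j(t)$.

The next lemma adapts the interpolation theorem of Gläser & Pfetsch (2024), to whom the binary search on the smaller subtree is due. We give a proof because we need tests, continuous variables, and variables that depend on both $\mu$ and $t$.

**Lemma 3.** *Suppose that a tree of splits and tests with $s$ leaves makes a finite system $\Lambda_j\le0$ infeasible at every leaf. Let $b=\lceil\log_2(|\mathcal M|+1)\rceil$ and $\kappa=\log_2(4b+1)$. Then there is a monotone circuit with real inputs $\gamma_j$ and at most $(\nu+1)s^\kappa$ gates that outputs*

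- *1 whenever some $\mu$ satisfies $\gamma_j\ge\alpha_j(\mu)$ for all $j$;*
- *0 whenever some $t$ satisfies $\gamma_j\le\beta_j(t)$ for all $j$.*

*Proof.* In each test, replace $\Lambda>0$ with $\Lambda\ge\eta$, where $\eta>0$ is at most every positive value of $\Lambda$ at the points $w(\mu,t)$. The leaves stay infeasible. Every inner node now has children $\Lambda\le0$ and $\eta-\Lambda\le0$ for some $\eta>0$, and each point $w(\mu,t)$ satisfies one of the two. We use induction on $s$ over trees of this form.

Let $s=1$. By Helly's theorem and Farkas' lemma, there are multipliers $\lambda_j\ge0$, at most $\nu+1$ of them nonzero, with $\sum_j\lambda_j\Lambda_j\equiv1$. The circuit forms $\sum_j\lambda_j\gamma_j$ and outputs 1 exactly when this is at least $\min_\mu\sum_j\lambda_j\alpha_j(\mu)$. It has both properties and at most $\nu+1$ gates.

Let $s>1$. Exchanging $\Lambda$ and $\eta-\Lambda$ at the root if necessary, assume that the subtree below $\Lambda\le0$ has $s_1\le s/2$ leaves. Write $\Lambda=\alpha-\beta$ and $\eta-\Lambda=(-\alpha)-(-\beta-\eta)$. Induction gives circuits $\Phi_1$ and $\Phi_2$ for the two subtrees, each with one further input for the added inequality.

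List all values of $\alpha$ as $\theta_1\ge\dots\ge\theta_{2^b-1}$, with repetitions if needed. Choose $\theta_0\ge\max\{\theta_1,\ \eta+\max_t\beta(t)\}$. Let $J(\gamma)$ be the largest $l\ge1$ with $\Phi_1(\gamma,\theta_l)=1$, or 0 if there is none, and put

$$\Phi(\gamma)=\Phi_2(\gamma,-\theta_{J(\gamma)}).$$

Suppose that $\gamma_j\ge\alpha_j(\mu)$ for all $j$. Then $\Phi_1(\gamma,\alpha(\mu))=1$, so $\theta_J\le\alpha(\mu)$ and $\Phi(\gamma)=1$.

Suppose that $\gamma_j\le\beta_j(t)$ for all $j$. If $J\ge1$, then $\theta_J>\beta(t)$, since $\Phi_1(\gamma,\theta_J)=1$. As $\theta_J$ is a value of $\alpha$, it follows that $\theta_J\ge\beta(t)+\eta$. This also holds if $J=0$. Hence $\Phi(\gamma)=0$.

It remains to compute $J$. Since $\Phi_1$ is nondecreasing, $J=J_b$, where $J_0=0$ and

$$J_i=J_{i-1}+2^{b-i}\,\Phi_1(\gamma,\theta_{J_{i-1}+2^{b-i}}).$$

At stage $i$, for each gate and each used input $F$ of $\Phi_1$, create the gate

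$$\hat F=\big(J_{i-1},\ F(\gamma,\theta_{J_{i-1}+2^{b-i}})\big),$$

with pairs ordered lexicographically. If $F$ is an input $\gamma_j$, the predecessors of $\hat F$ are $J_{i-1}$ and $\gamma_j$. If $F$ is the last input, $J_{i-1}$ suffices. The constant $J_0$ needs no gate.

If $F$ is a gate, the predecessors of $\hat F$ are $\hat F'$ and $\hat F''$. The premise of (10) then gives $J_{i-1}(\gamma)\le J_{i-1}(\bar\gamma)$. The conclusion is immediate if this inequality is strict, and otherwise it follows from (10) for $F$.

Since $J_{i-1}$ is a multiple of $2^{b-i+1}$, the value $J_i$ is a nondecreasing function of the copy of the output gate. At the last stage, so is $-\theta_{J_b}$. Each stage thus takes at most $3|\Phi_1|+1\le4|\Phi_1|$ gates, and

$$|\Phi|\le4b|\Phi_1|+|\Phi_2|\le(\nu+1)\big(4b\,s_1^\kappa+(s-s_1)^\kappa\big).$$

The last factor is convex in $s_1$ and equals $s^\kappa$ at $s_1=0$ and at $s_1=s/2$. It is therefore at most $s^\kappa$. □

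### 4.2 Circuits for perfect matchings

From now on, $\mathcal M$ is the set of perfect matchings of $K_{m,m}$, and $\mathcal T$ is the set of colourings with $t(R_0)<t(R_1)$. Let $\Gamma_t$ consist of the edges of $K_{m,m}$ whose ends have the same colour. We use the following result.

**Matching sunflower lemma** (Cavalar et al. 2025, Lemma 2). *Let $t$ be uniform among the colourings with an odd number of ones, and let $0<\varepsilon<1/2$. For an absolute constant $c_0$, every family of at least $(c_0\ell\log^2(\ell/\varepsilon))^\ell$ matchings with $\ell$ edges each contains a sunflower.*

Here a *sunflower* is a family $\mathcal S$ of at least two matchings of equal size, with *core* $K=\bigcap\mathcal S$, such that with probability at least $1-\varepsilon$ some $M\in\mathcal S$ has $M\setminus K\subseteq\Gamma_t$.

Cavalar et al. deduce a lower bound for Boolean circuits. The next proof is their argument, carried over to gates of the form (10) in the manner of Pudlák (1997).

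**Lemma 4.** *A monotone circuit on the edge indicators of $K_{m,m}$ that outputs 1 on every $\mu\in\mathcal M$ and 0 on every $\Gamma_t$, $t\in\mathcal T$, has $2^{\Omega(m^{1/3}/\log^{2/3}m)}$ gates.*

*Proof.* Let $\mu$ be uniform in $\mathcal M$ and let $t$ be random as above. Either $t$ or its complement is in $\mathcal T$, and both define the same graph, so the circuit always rejects $\Gamma_t$. Put

$$\omega=\lfloor c_1(m/\log^2m)^{1/3}\rfloor,\qquad W=(m^2+1)^{2\omega},\qquad\varepsilon=4^{-\omega}/W .$$

For a small constant $c_1$ and large $m$, we have $1\le\omega\le m/4$ and $c_0\ell\log^2(\ell/\varepsilon)\le m/4$ for $1\le\ell\le2\omega$. At most $W$ matchings have $2\omega$ or fewer edges.

Call a function of a graph $\Gamma$ *simple* if it is the maximum of some function $\psi(M)$ over the matchings $M\subseteq\Gamma$ with at most $\omega$ edges. We assign a simple approximator $\tilde F$ to every gate $F$. The inputs are simple and are their own approximators.

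A gate can be written as $F=o(F',F'')$ with $o$ nondecreasing. Indeed, let $o(\xi,\zeta)$ be the largest value of $F$ on graphs with $F'\le\xi$ and $F''\le\zeta$, or the least value of $F$ if there are none. Put $E=o(\tilde F',\tilde F'')$.

Start with $\psi(M)=E(M)$ for all matchings with at most $2\omega$ edges, and let $\psi^*(\Gamma)$ be the maximum of $\psi$ over those contained in $\Gamma$. Then $\psi^*\le E$. Equality holds on perfect matchings, as one sees by taking the union of the maximizers for $\tilde F'$ and $\tilde F''$.

The *level* of a sunflower of such matchings is the least value of $\psi$ on its members. While some sunflower has a level above the value of its core, choose one of highest level and raise the value of its core to that level.

The levels chosen never increase, because a step can only change the level of a sunflower that has the raised core as a member. So no core is raised twice, and there are at most $W$ steps. A step increases $\psi^*(\Gamma_t)$ only if $\Gamma_t$ contains the core but no member, which has probability at most $\varepsilon$. Let $\tilde F$ be the simple function given by the final $\psi$. Then

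$$\Pr[\tilde F(\Gamma_t)>E(\Gamma_t)]\le W\varepsilon=4^{-\omega}. \tag{11}$$

Call $M$ *essential* if the final $\psi(M)$ exceeds the value of every proper subset of $M$. By the stopping rule, essential matchings contain no sunflower, so at most $(m/4)^\ell$ of them have $\ell$ edges. If $\tilde F(\mu)<E(\mu)$, then an inclusion-minimal maximizer for $\psi^*(\mu)$ is essential and has more than $\omega$ edges. A fixed matching with $\ell\le m/2$ edges lies in $\mu$ with probability at most $(2/m)^\ell$. Thus

$$\Pr[\tilde F(\mu)<E(\mu)]\le\sum_{\ell>\omega}2^{-\ell}=2^{-\omega}. \tag{12}$$

Suppose that there are fewer than $2^\omega$ gates. Then some $\mu$ avoids the event in (12) at every gate, and by induction $\tilde F(\mu)\ge F(\mu)$ throughout. So the output gate has $\psi(M)=1$ for some $M$ with at most $\omega$ edges.

With probability $2^{-|M|}\ge2^{-\omega}$ we have $M\subseteq\Gamma_t$. In that case the output approximator accepts a graph that the circuit rejects, so the event in (11) occurs at some gate. By (11), this has probability less than $2^{-\omega}$, a contradiction. □

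### 4.3 The bound

**Proposition 1.** *Consider $I(m,P,N,q)$ with $N\le512m^3$ and an aligned numbering. Every certificate for NODE or NODE-DL has size $2^{\Omega(m^{1/3}/\log^{5/3}m)}$. This remains true after adding any finite set of local inequalities in the same variables.*

*Proof.* Let a certificate have size $s$. By Lemma 1(b), Lemma 3 applies to the points $w(\mu,t)$ and to the system formed by the constraints and $c\cdot x\le m-1$. Let $\Phi$ be the resulting circuit.

For each inequality $j$ of the system there is a row $r$ such that $\alpha_j(\mu)\le\beta_j(t)$ whenever $t\in\mathcal T$ and $t_r=t_{\mu(r)}$. For local inequalities this follows from Lemma 1(a). For the cost inequality any row will do, by (8). For a subgraph $\Gamma$ of $K_{m,m}$, define

$$\gamma_j(\Gamma)=\max\{\alpha_j(\mu):\ \mu\in\mathcal M,\ r\mu(r)\in\Gamma\},$$

where the empty maximum is a number below all values of $\alpha_j$ and $\beta_j$. This is a maximum of $m$ nondecreasing functions of one edge each, so $m$ gates compute it. Moreover, $\gamma_j(\mu)\ge\alpha_j(\mu)$ and $\gamma_j(\Gamma_t)\le\beta_j(t)$.

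Substituting these functions for the at most $2|\Phi|$ inputs used by $\Phi$ gives a circuit as in Lemma 4. Hence

$$(2m+1)(\nu+1)s^\kappa\ge2^{\Omega(m^{1/3}/\log^{2/3}m)} .$$

Here $\nu=O(m^6)$, and $|\mathcal M|=m!$ gives $\kappa=O(\log m)$. The bound follows. □

## 5 Comparisons of numberings and formulations

All lower bounds in this section come from Proposition 1, so they persist when local inequalities are added.

The short certificates for the instances of Section 3 begin with the split $X_3\le0$ or $X_3\ge1$. The second child is infeasible because $c\cdot x\le m-1$, so only regular arcs remain. To *enumerate* the arc entering or leaving a client is to split in turn on the variables of the possible arcs. This gives one leaf for each arc.

### 5.1 Comparison of depot numberings

Our main result compares a formulation with itself on a fixed instance.

**Proposition 2.** *Let $P=32m^2$ and $N=16mP$, and consider $I(m,P,N,m)$, which has $n=\Theta(m^3)$ nodes. The following hold for both NODE and NODE-DL.*

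*(a) Under a separated numbering there is a certificate of size $O(n)$.*

*(b) Under all but a fraction at most $4/m$ of the numberings, every certificate has size at least $2^{n^{1/9-o(1)}}$.*

*Proof.* (a) After the first split, $(d,p_d)$ is the only arc entering $p_d$, so (2) gives $p_d$ the current $d$. By (3), the ends of a client arc of value 1 have equal currents. Write $k(i)$ for $k_i$ and $x(i,j)$ for $x_{ij}$, and put $U=N-3P$. We derive three sets of inequalities.

First, for each $r\in R$, enumerating the arc that enters $a^0_{r0}$ gives, with $4P$ leaves,

$$k(a^0_{r0})\le3P+U\sum_{d\in B}x(p_d,a^0_{r0}). \tag{13}$$

Second, for each $h$ and each $rr'\in H_h$,

$$k(a^h_{r0})+k(a^h_{r'0})\le k(a^{h-1}_{r0})+k(a^{h-1}_{r'0}). \tag{14}$$

Since $H_h$ is a matching, fixing one of the four regular arcs between these clients fixes the other three through (1). In both cases (14) holds with equality, so two leaves suffice.

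Third, for each $r\in R_1$,

$$k(a^q_{r0})\ge U\big(1-x(a^q_{r0},e_{r0})\big). \tag{15}$$

Split on the arc variable in (15). If it is 1, the inequality holds because currents are positive. If it is 0, the arc to $e_{r1}$ has value 1. Enumerating the arc that leaves $e_{r1}$ then makes $k(a^q_{r0})$ the number of a depot in $B$, which exceeds $U$.

These derivations use $O(mP+m^2)=O(n)$ leaves. Since each $H_h$ is a perfect matching, the inequalities (14) telescope, and

$$U(m-X_2)\le\sum_{r\in R}k(a^q_{r0})\le\sum_{r\in R}k(a^0_{r0})\le6mP+UX_1 .$$

As $U>6mP$, we get $X_1+X_2>m-1$. The last leaf is therefore infeasible.

(b) Choose the numbering uniformly at random. Let $Z_\sigma$ count the numbers $d$ with $d\in D_{\sigma0}$ and $d+1\in D_{\sigma1}$. The pairs counted are disjoint, so the numbering is aligned, with $\Delta_0=\Delta_1=1$, whenever $Z_0,Z_1\ge m$.

There are $N-1$ positions for a pair, and $(N-2)(N-3)$ ordered choices of two disjoint positions. Hence

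$$\mathbb E[Z_\sigma]=\frac{P^2}{N}=2m,\qquad \mathbb E[Z_\sigma(Z_\sigma-1)]=\frac{P^2(P-1)^2}{N(N-1)}\le(2m)^2 .$$

The variance is thus at most $2m$, and Chebyshev's inequality gives $\Pr[Z_\sigma<m]\le2/m$. Proposition 1 completes the proof. □

### 5.2 Comparison of the node current formulations with the others

We first show that node currents can save only a quadratic number of leaves.

**Proposition 3.** *For any instance with integer costs and any numbering, a certificate of size $s$ for NODE-DL gives certificates of size $s+O(n^2)$ for NODE, ARC, CDA and 3I, with the same subtour system.*

*Proof.* For ARC, put $k_i=\sum_jg_{ji}$. Then (2) and (3) hold in the LP relaxation, by Proposition 2 of Bektaş et al. (2020). For 3I, the flow $g=x+\sum_d(d-1)z^d$ satisfies ARC, and we proceed in the same way.

For CDA, put $k_i=\sum_dd\,v^i_d$. Then

$$1+(d-1)v^i_d\le k_i\le|D|-(|D|-d)v^i_d ,$$

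which gives (2). If $x_{ij}=1$, then $v^i\le v^j$, and so $v^i=v^j$ because both vectors sum to 1.

In all four formulations, therefore, (2) holds and $x_{ij}=1$ forces $k_i=k_j$. For each pair of clients, split on $x_{ij}$ and $x_{ji}$. The branch where both equal 1 contradicts (1) together with either subtour system, and (4) holds in the other three. Thus all inequalities (4) are derived with $O(n^2)$ leaves.

Now attach the given certificate, replacing each $k_i$ by its expression. These expressions have integer coefficients, so splits remain splits. □

Bektaş et al. (2020, Section 4.2.4) observe that the substitution $k_i=\sum_d d\,v^i_d$ does not make their client-depot models imply the node current models as LP relaxations. Proposition 3 shows that a constant number of leaves per constraint closes this gap.

In the opposite direction there is no polynomial simulation, even with the best numbering.

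**Proposition 4.** *(a) On $I(m,8m,32m,1)$, which has $n=76m$ nodes, NODE and NODE-DL need certificates of size $2^{n^{1/3-o(1)}}$ under every numbering. There is a certificate of size 1 for 3I and one of size $O(n^3)$ for CDA.*

*(b) On $I(m,32m^2,512m^3,1)$, NODE and NODE-DL need size $2^{n^{1/9-o(1)}}$ under every numbering. Under a separated numbering there is a certificate of size 1 for ARC.*

*Proof.* In both cases $P^2=2mN$. Under any numbering, the $P^2$ pairs in $D_{\sigma0}\times D_{\sigma1}$ have fewer than $2N$ possible differences, so some difference $\Delta_\sigma$ occurs at least $m$ times. Pairs with the same difference are disjoint. Since $q=1$, every numbering is aligned, and Proposition 1 gives the lower bounds. The statements on 3I and ARC follow from Lemma 2.

For CDA, write $v_d(i)$ for $v^i_d$. After the first split, $v_d(p_d)=1$. For each $d\notin B$ we derive

$$\sum_{r\in R}x(p_d,a^0_{r0})\le\sum_{r\in R}v_d(a^1_{r0}). \tag{16}$$

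Enumerate the arc leaving $p_d$. The left side is 0 unless this arc enters some $a^0_{r0}$. In that case the left side is 1, and we also enumerate the next arc, whose head has $v_d=1$. This takes $O(m^2)$ leaves.

For each $r\in R_1$ we derive

$$\sum_{d\notin B}v_d(a^1_{r0})\le x(a^1_{r0},e_{r0}) \tag{17}$$

by splitting on the right side. If it is 1, the inequality follows from (5). If it is 0, then $v(a^1_{r0})=v(e_{r1})$ and $\sum_{d\in B}v_d(e_{r1})\ge\sum_{d\in B}x(e_{r1},d)=1$, so the left side is 0.

For $r\in R_0$, the left side of (17) is at most 1. Summing (16) over $d\notin B$ therefore gives $2m-X_1\le m+X_2$, which contradicts $c\cdot x\le m-1$. The total size is $O(m^3)$. □

## 6 Extension to several vehicles per depot

Suppose now that $y_d$ is an integer of value at most $m$, and at least 1 in the fixed variant (Bektaş et al. 2020, Section 6). The strongest client-depot assignment model of that paper, GCDA-GDDL, strengthens (5) with

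$$\sum_{d\in D'}v^i_d+x(S)\le\sum_{d\in D'}v^j_d+|S|-1\qquad\forall D'\subset D,\ \forall i,j\in S\subset C, \tag{18}$$

where $x(S)$ sums $x$ over the arcs inside $S$.

**Proposition 5.** *There are instances with four depots, $m$ vehicles per depot and $n=16m+4$ nodes on which the LP bound of 3I is exact, while CDA and GCDA-GDDL need certificates of size $2^{n^{1/3-o(1)}}$. The lower bound also holds if the variables and constraints of NODE-DL are added, under any numbering.*

*Proof.* Take $I(m,m,4m,1)$ and merge each class into one depot, keeping all clients. An arc is regular if it arises from a regular arc, whose cost it then keeps. The other arcs cost $m$. The proof of Lemma 2 uses (1) only at clients, so the optimal value and the 3I bound are still $m$.

Consider the images of the routings (6) and the labels (7). Since $q=1$, the class of every label is independent of $\mu$. Hence $v$ and $k$ depend only on $t$, and Lemma 1(b) holds with $v$ included. Lemma 1(a) still holds for clients.

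Every constraint in question holds whenever the route through one particular client is sound. For (18), observe that a labelled routing has $x(S)\le|S|-2$ unless $S$ is a segment of one route. In the latter case $x(S)=|S|-1$, and $v^i=v^j$ if the route through $i$ is sound. The proof of Proposition 1 now applies without change. □

## 7 Concluding remarks

The numbering of the depots can decide whether a node current formulation has a proof of optimality of linear size or only proofs of size $2^{n^{\Omega(1)}}$. On the instances of Proposition 2, a separated numbering lets a sum of currents count the vehicles of one class, while almost all numberings contain enough repeated differences to rule out any short proof. Measured by certificate size, NODE and NODE-DL are equivalent up to $O(n^2)$ leaves, and both are strictly weaker than ARC, CDA and 3I.

These are asymptotic results on constructed instances. They do not conflict with the good performance of NODE-DL reported by Bektaş et al. (2020), which also reflects the cost of solving each LP.

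Two comparisons remain open. We have no superpolynomial separation of ARC from 3I, and none of CDA from 3I with one vehicle per depot. In both cases the additional variables express products of a function of $\mu$ and a function of $t$, so Lemma 1(b) fails for our routings.

## References

Aguayo, M. M., Avilés, F. N., Sarin, S. C. & Sherali, H. D. (2022), 'A two-index formulation for the fixed-destination multi-depot asymmetric travelling salesman problem and some extensions', *Informatica* **33**(4), 671–692.

Beame, P., Fleming, N., Impagliazzo, R., Kolokolova, A., Pankratov, D., Pitassi, T. & Robere, R. (2018), Stabbing planes, *in* 'Proceedings of ITCS 2018'.

Bektaş, T., Gouveia, L. & Santos, D. (2017), 'New path elimination constraints for multi-depot routing problems', *Networks* **70**(3), 246–261.

Bektaş, T., Gouveia, L. & Santos, D. (2020), 'Compact formulations for multi-depot routing problems: theoretical and computational comparisons', *Computers & Operations Research* **124**, 105084.

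Bodur, M., Dash, S. & Günlük, O. (2017), 'Cutting planes from extended LP formulations', *Mathematical Programming* **161**, 159–192.

Burger, M., Su, Z. & De Schutter, B. (2018), 'A node current-based 2-index formulation for the fixed-destination multi-depot travelling salesman problem', *European Journal of Operational Research* **265**(2), 463–477.

Cavalar, B., Göös, M., Riazanov, A., Sofronova, A. & Sokolov, D. (2025), 'Monotone circuit complexity of matching', arXiv:2507.16105.

Cheng, H. & Basu, A. (2026), 'Theoretical challenges in learning for branch-and-cut', arXiv:2601.23249.

Dadush, D. & Tiwari, S. (2020), On the complexity of branching proofs, *in* 'Proceedings of CCC 2020'.

Dash, S. (2010), 'On the complexity of cutting-plane proofs using split cuts', *Operations Research Letters* **38**(2), 109–114.

Desrochers, M. & Laporte, G. (1991), 'Improvements and extensions to the Miller-Tucker-Zemlin subtour elimination constraints', *Operations Research Letters* **10**(1), 27–36.

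Dey, S. S., Dubey, Y. & Molinaro, M. (2023), 'Lower bounds on the size of general branch-and-bound trees', *Mathematical Programming* **198**, 539–559.

Gavish, B. & Graves, S. C. (1978), 'The travelling salesman problem and related problems', Working paper OR-078-78, Massachusetts Institute of Technology.

Gläser, M. & Pfetsch, M. E. (2024), Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation, *in* 'Proceedings of SODA 2024'. arXiv:2308.04320.

Impagliazzo, R., Pitassi, T. & Urquhart, A. (1994), Upper and lower bounds for tree-like cutting planes proofs, *in* 'Proceedings of LICS 1994'.

Lodi, A. & Tramontani, A. (2013), Performance variability in mixed-integer programming, *in* 'TutORials in Operations Research', INFORMS.

Pudlák, P. (1997), 'Lower bounds for resolution and cutting plane proofs and monotone computations', *Journal of Symbolic Logic* **62**(3), 981–998.
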